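# Exact and uniform convergence in sampled-data extremum seeking: sharp limits for deterministic and randomised controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremum seeking controllers typically either converge uniformly to a neighbourhood of the optimum, or converge exactly while responding ever more slowly to a change of plant. This paper determines how far a sampled-data controller can combine the two guarantees, for exponentially settling plants with strongly convex $C^3$ steady-state maps and known bounds. Even without noise, no deterministic controller has an estimate that converges to the minimiser, uniformly in the controller state, on every such plant. If recovery to a fixed tolerance is required within time $\tau$, the smallest worst-case ultimate error is of order $e^{-2\lambda\tau/3}$, where $\lambda$ is the settling rate. Random waiting times remove the obstruction, but only at a polynomial rate. If the worst-case probability of not having recovered decays as $e^{-at}$, the best uniform mean error is $t^{-2\lambda/(3a)+o(1)}$ on every plant in the class. For deterministic controllers that tolerate small measurement errors, the obstruction persists on $C^\infty$ plants and disappears on a class of analytic plants. Under Gaussian noise, almost sure convergence permits a recovery time logarithmic in the running time, and none of smaller order.

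*Keywords:* Extremum seeking; Sampled-data control; Practical stability; Randomised algorithms; Lower bounds

## 1. Introduction

An extremum seeking controller optimises the steady-state output of an unknown dynamical system by experimenting with its input. The available guarantees are mainly of two kinds. The first is practical stability: convergence is uniform, but only to a neighbourhood of the optimum. See Krstić and Wang (2000), Tan, Nešić, and Mareels (2006), and McNamee, Nili Ahmadabadi, and Krstić (2025) for continuous-time schemes, and Teel and Popović (2001) for sampled-data ones.

The second is exact convergence, obtained by letting gains or dithers decay (Haring & Johansen, 2017; Yilmaz, Diagne, & Krstić, 2024). Yilmaz et al. point out that their limit is not an asymptotically stable equilibrium, and their variant for changing optima again reaches only a neighbourhood. Exact asymptotic stability is known under additional information, such as the optimal value (Grushkovskaya, Zuyev, & Ebenbauer, 2018).

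Khong, Tan, Manzie, and Nešić (2015) place the two kinds of guarantee in one sampled-data framework. For gradient descent, their Theorem 8 gives

$$\|\theta_j-\theta^*\|\le\beta(\|\theta_0-\theta^*\|,j)+\mu,\qquad \beta\in\mathcal{KL},\ \mu>0.$$

For stochastic approximation they state exact convergence, and stress that this is attractivity alone, without the robustness that stability provides. It is natural to ask whether a better controller could give a uniform estimate with $\mu=0$.

This paper answers the question for arbitrary sampled-data controllers, on exponentially settling plants with strongly convex $C^3$ steady-state maps. With exact measurements:

- Deterministic controllers cannot achieve $\mu=0$. The best ultimate error for a given recovery time is found up to a constant factor (Theorem 8 and Proposition 11).
- Randomised controllers can achieve $\mu=0$ in the mean. If $a$ is the exponential rate of recovery over the class and $t^{-\nu}$ is the decay of the uniform error, the optimal trade-off is $a\nu=2\lambda/3$, in every input dimension (Corollary 17).

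The role of plant smoothness is examined in Theorem 14, and that of Gaussian noise in Theorem 19.

The mechanism is as follows. Fine features of the steady-state map become visible only after the input has been nearly constant for a long time. During that time, the controller cannot see a tilt of the map about the point being held. Exactness therefore needs arbitrarily long waits, while uniformity needs the *remaining* wait to be short from every state. A memoryless random wait meets both requirements, and a deterministic one cannot.

Related limitations are known in other settings. Tan et al. (2006) identify tuning trade-offs for particular schemes. Bin, Astolfi, and Marconi (2023) show that exact output regulation by smooth finite-dimensional regulators is not robust to general perturbations. Garivier and Moulines (2011) and Daniely, Gonen, and Shalev-Shwartz (2015) prove limits on adaptation to change under bandit feedback. By contrast, the main obstruction here is caused by plant transients and holds for controllers with unlimited memory.

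Several tools are borrowed. The perturbation behind the exponent $2/3$ is of the kind used by Polyak and Tsybakov (1990). The rule for combining estimates is a version of the method of Lepskii (1990). Random scheduling of learners at several scales appears in Wei and Luo (2021), and random truncation to remove bias in Rhee and Glynn (2015). The lower bound under noise adapts the change-point reasoning of Lorden (1971).

Sections 2 and 3 introduce the plants and controllers. Section 4 treats deterministic controllers, and Section 5 treats randomisation and noise. Section 6 gives an example showing that the finite-difference theorem of Khong et al. (2015) needs an additional hypothesis. Section 7 concludes.

## 2. Dynamical systems

Fix an input dimension $m\ge1$, a sampling period $T>0$, constants $\lambda,K>0$ and $0<\underline M<M$, and a tolerance $r\in(0,1/2)$. Put $q:=e^{-\lambda T}$. Let $\Theta$ and $\Omega$ be the closed Euclidean balls of radii 1 and 2 about the origin of $\mathbb R^m$, and let $b_1,\dots,b_m$ be the coordinate vectors. All maps are assumed measurable.

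**Definition 1.** A *plant* $P$ is a time-invariant system with state $x$ in a Banach space, input in $\Omega$ and real output $h(x)$. Its state at time $t$, from $x_0$ under a constant input $u$, is $x(t,x_0,u)$. It has a nonempty set $X$ of admissible states such that $x(T,x_0,u)\in X$ for all $x_0\in X$ and $u\in\Omega$.

The class $\mathcal P$ consists of the plants satisfying the following assumption.

**Assumption 2.** There are $Q\in C^3(\Omega)$ and $K_P<K$ such that:

(i) $|h(x(nT,x_0,u))-Q(u)|\le K_Pq^n$ for all $n\ge1$, $x_0\in X$ and $u\in\Omega$;

(ii) $\underline MI<\nabla^2Q<MI$ and $\|\nabla^3Q\|<M$ on $\Omega$;

(iii) $\nabla Q(\theta^*)=0$ at a point with $\|\theta^*\|<1$.

**Remark 3.** Property (i) is an exponential form of the waiting-time property in Khong et al. (2015, Lem. 6). It allows infinite-dimensional states and general attractors. The strict inequalities leave room for small perturbations. A simple member of $\mathcal P$ is a sufficiently fast first-order lag followed by a map $Q$ satisfying (ii) and (iii).

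The lower bounds use two perturbations of an arbitrary $P\in\mathcal P$. Choose $\sigma>0$ with $K_P+6\sigma<K$, and $\omega\ge2\lambda$ with $8Me^{-(\omega-\lambda)T}\le\sigma$. Put $\gamma:=\min\{1/2,\ \sigma\lambda/(8M\omega)\}$. Consider the filter

$$\dot\xi=\omega(u-\xi),\qquad \dot\eta=-\lambda\eta+\tfrac{\lambda}{4}\|u-\xi\|,\tag{1}$$

which leaves $\Omega\times[0,1]$ invariant. The state $\eta$ measures recent movement of the input. Write $\xi_n=\xi(nT)$ and $\eta_n=\eta(nT)$. For every input,

$$\eta_n\ge q^n\eta_0,\tag{2}$$

$$2M\|\xi_i-\xi_k\|\le(\sigma/\gamma)\,q^{k-n}\eta_n\qquad(k\le i\le n).\tag{3}$$

To obtain (3), integrate $\|\dot\xi\|=(4\omega/\lambda)e^{-\lambda t}\frac{d}{dt}(e^{\lambda t}\eta)$ over $[kT,nT]$ and bound $e^{-\lambda t}$ by $q^k$.

Let $\operatorname{dz}(d,s):=\operatorname{sgn}(d)\max\{|d|-|s|,0\}$ be the dead zone. Given $D:\mathbb R^m\to\mathbb R$, let $P[D]$ be the plant that runs $P$ and (1) in parallel, with admissible set $X\times\Omega\times[0,1]$ and output

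$$h(x)+\operatorname{dz}(D(\xi),\sigma\eta).$$

Since $2r<1$, there is a $\theta'$ with $\|\theta'\|<1$ and $\|\theta'-\theta^*\|>2r$. For $v\in\Omega$ and $c\in(0,1]$, define the *tilt* and the *ripple*

$$D_v(u):=-\nabla Q(\theta')^\top(u-v),\qquad B_c(u):=\kappa c^3\sin\big(b_1^\top(u-\theta^*)/c\big).$$

**Lemma 4.** *There is a $\kappa>0$, depending on $P$, such that for all $v$ and $c$:*

(i) *$D_v$ is $2M$-Lipschitz, and $P[D_v]$ belongs to $\mathcal P$ with minimiser $\theta'$.*

(ii) *$P[B_c]$ belongs to $\mathcal P$, and its minimiser $\theta_c^*$ satisfies $\|\theta_c^*-\theta^*\|\ge\kappa c^2/M$. Its output equals $h(x)$ whenever $\eta\ge\gamma c^3$.*

(iii) *Statement (i) also holds with $P[B_c]$ in place of $P$, with the same $\sigma$ and $\omega$, and with $\theta'$ and $D_v$ chosen for $Q+B_c$.*

**Proof.** Under a constant input, $\|\xi(t)-u\|\le4e^{-\omega t}$, and hence $\eta(t)\le2e^{-\lambda t}$. If $D$ is $2M$-Lipschitz and $n\ge1$, then

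$$|\operatorname{dz}(D(\xi_n),\sigma\eta_n)-D(u)|\le2\sigma q^n+8Me^{-\omega nT}\le3\sigma q^n.$$

Thus $P[D]$ satisfies Assumption 2(i) with map $Q+D$ and constant $K_P+3\sigma$. The choice of $\sigma$ permits two such perturbations.

For the tilt, $\|\nabla Q(\theta')\|\le M\|\theta'-\theta^*\|\le2M$. Adding $D_v$ leaves the second and third derivatives unchanged and makes $\theta'$ critical. This proves (i), and the same argument gives (iii) once (ii) is known.

The first three derivatives of $B_c$ are bounded by $\kappa$. For small $\kappa\le\min\{\sigma\gamma,M\}$, the map $Q+B_c$ therefore satisfies Assumption 2(ii) for every $c$. Its gradient at $\theta^*$ has norm $\kappa c^2$. Its minimiser over $\Omega$ is thus within $\kappa/\underline M$ of $\theta^*$, and lies in the open unit ball when $\kappa$ is small. The gradient is $M$-Lipschitz, which gives the separation. Finally, $|B_c|\le\kappa c^3\le\sigma\eta$ when $\eta\ge\gamma c^3$. □

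## 3. Sampled-data extremum seeking framework

A *controller* has a state $z$ in an arbitrary measurable space $Z$. The closed loop is

$$\begin{aligned}u_n&=U(z_n)\in\Omega, & x_{n+1}&=x(T,x_n,u_n),\\ y_{n+1}&=h(x_{n+1})+w_{n+1}, & z_{n+1}&=F(z_n,y_{n+1},\zeta_{n+1}),\end{aligned}$$

and the estimate of the minimiser is $\theta_n=\Phi(z_n)$. The $\zeta_n$ are i.i.d. random seeds, and the controller is *deterministic* if $F$ ignores them. No continuity is required. The state may contain a clock and the whole measurement history. The controller may depend on the fixed constants of Section 2, but not on the plant. Unless stated otherwise, the measurement error $w$ is zero.

**Definition 5.** With suprema over $z_0\in Z$ and $x_0\in X$, let

$$e_P(n):=\sup\mathbb E\|\theta_n-\theta^*\|,\qquad p_P(n):=\sup\Pr(\|\theta_n-\theta^*\|>r),$$

and let $p(n):=\sup_{P\in\mathcal P}p_P(n)$. A controller is *uniformly exact* if $e_P(n)\to0$ for every $P\in\mathcal P$. The rate may depend on $P$.

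**Remark 6.** Any estimate $\|\theta_n-\theta^*\|\le\beta_P(W_P(z_0,x_0),n)$, with $\beta_P\in\mathcal{KL}$ and $W_P$ bounded, implies $e_P(n)\to0$. The lower bounds do not rely on artificial controller states. They use only states reached from one initial state while a single plant of $\mathcal P$ is connected. Thus $e_P(n)$ may be read as the error $n$ samples after an unannounced change of plant, whose timing may depend on the past. Similarly, $p(n)$ is the probability of not yet having recovered.

The next lemma shows that a controller which recovers reliably is unlikely to keep its input still.

**Lemma 7.** *Let $P'$ be $P$ or $P[B_c]$, and let $v\in\Omega$. Run a controller on $P'$ from any $(z_0,x_0)$, and let its input drive (1) from any $\xi_0\in\Omega$. Then the event*

$$A:=\{2M\|\xi_k-v\|\le\sigma q^k\ \text{ for }k=1,\dots,N\}$$

*satisfies $\Pr(A)\le p_{P'}(N)+p_{P'[D_v]}(N)\le2p(N)$.*

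**Proof.** Run a second copy of the controller, with the same $z_0$ and seeds, on $P'[D_v]$ from $(x_0,\xi_0,1)$. Suppose that $A$ occurs and the controller states agree up to time $k-1<N$. Then the two runs have the same $x_k$ and $\xi_k$. In the second run, (2) gives

$$|D_v(\xi_k)|\le\sigma q^k\le\sigma\eta_k.$$

The dead zone vanishes, so $y_k$ and $z_k$ agree as well. By induction, the runs have the same $\theta_N$ on $A$. This point cannot be within $r$ of both minimisers. □

## 4. Deterministic controllers

### 4.1. The ultimate bound cannot be removed

**Theorem 8.** (i) *No deterministic controller is uniformly exact.*

(ii) *Suppose a deterministic controller has $p(N)=0$. Let $P\in\mathcal P$, $z_0\in Z$ and $c=q^{N/3}$. On at least one of $P$ and $P[B_c]$, there is a run from $z_0$ whose error has limit superior at least $\kappa q^{2N/3}/(2M)$.*

**Proof.** Run the controller on $P$ from any $(z_0,x_0)$, and let its input drive (1) from $(0,1)$. If $\eta_n\ge\gamma c^3$ for all $n$, then by Lemma 4(ii) and induction, the run on $P[B_c]$ from $(z_0,x_0,0,1)$ produces the same estimates forever. The two minimisers are at least $\kappa c^2/M$ apart. The limit superior of one of the two errors is then at least $\kappa c^2/(2M)$. It therefore suffices to bound $\eta_n$ from below.

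(i) Suppose the controller is uniformly exact. The preceding paragraph forces $\inf_n\eta_n=0$. By (2) and compactness, there are $n_i\to\infty$ with $\eta_{n_i}\to0$ and $\xi_{n_i}\to v\in\Omega$. Since the controller is deterministic and uniformly exact, some $N$ has $p_P(N)=p_{P[D_v]}(N)=0$. By (3),

$$\max_{0\le k\le N}\|\xi_{n_i-N+k}-v\|\to0.$$

For large $i$, the run restarted at time $n_i-N$ thus satisfies the event $A$ of Lemma 7. That lemma gives $A$ probability zero, a contradiction.

(ii) Suppose $\eta_n\le\gamma q^N$ for some $n$. Then $n>N$ by (2). With $v=\xi_n$, (3) gives

$$2M\|\xi_{n-N+k}-v\|\le\sigma q^k,\qquad k=1,\dots,N,$$

again contradicting Lemma 7. Hence $\eta_n>\gamma q^N=\gamma c^3$ for all $n$. □

### 4.2. A matching controller

The upper bounds are built from copies of finite-difference gradient descent. For an integer $L\ge1$, *unit $L$* stores an iterate $\vartheta_L\in\Theta$. It requests, in turn, values of $Q$ at the $2m$ points $\vartheta_L\pm q^{L/3}b_i\in\Omega$. On receiving the last, it forms the central difference $g$, replaces $\vartheta_L$ by the projection of $\vartheta_L-g/M$ onto $\Theta$, and starts again.

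A value delivered to unit $L$ is *accurate* if its error is at most $2Kq^L$. Holding the requested input for $L$ samples yields an accurate value, provided that $|w|\le Kq^L$.

**Lemma 9.** *There are a constant $C_0$ and an integer $C_1$ with the following property for all $P\in\mathcal P$ and $L\ge1$. If the last $C_1L$ values delivered to unit $L$ were accurate, then, whatever its earlier state,*

$$\|\vartheta_L-\theta^*\|\le\epsilon_L:=C_0q^{2L/3}.$$

**Proof.** With accurate values, Taylor's theorem gives $\|g-\nabla Q(\vartheta_L)\|\le\sqrt m(2K+M)q^{2L/3}$. The exact projected gradient step fixes $\theta^*$ and contracts by the factor $1-\underline M/M$. After $J$ accurate iterations, the error is therefore at most

$$2(1-\underline M/M)^J+\sqrt m(2K+M)q^{2L/3}/\underline M.$$

Choose an integer $J_0$ with $(1-\underline M/M)^{J_0}\le q^{2/3}$, and put $C_1=2m(J_0+1)$. The last $C_1L$ values contain the last $J_0L$ complete iterations. The claim follows with $C_0=2+\sqrt m(2K+M)/\underline M$. □

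Put $C_2:=3C_0/(1-q^{2/3})$, and fix $L_0\ge1$ with $C_2q^{2L_0/3}\le r$. Points $\vartheta_L\in\Theta$, $L\ge L_0$, are combined as follows. Set $\hat\vartheta_{L_0}=\vartheta_{L_0}$, and let $\hat\vartheta_{L+1}$ be the projection of $\vartheta_{L+1}$ onto the ball of radius $2\epsilon_L$ about $\hat\vartheta_L$. These points lie in $\Theta$ and form a Cauchy sequence. Their limit $\theta$ is the *combined estimate*.

**Lemma 10.** *If $\|\vartheta_k-\theta^*\|\le\epsilon_k$ for $L_0\le k\le L$, then $\|\theta-\theta^*\|\le C_2q^{2L/3}$, whatever the points $\vartheta_k$ with $k>L$.*

**Proof.** For $L_0\le k<L$ we have $\|\vartheta_{k+1}-\vartheta_k\|\le2\epsilon_k$, so $\hat\vartheta_L=\vartheta_L$ by induction. Hence $\|\theta-\theta^*\|\le\epsilon_L+2\sum_{k\ge L}\epsilon_k\le C_2q^{2L/3}$. □

A *sweep* serves $C_1L_0$ consecutive requests of unit $L_0$, holding each for $L_0$ samples. It lasts $N_0:=C_1L_0^2$ samples.

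**Proposition 11.** *For every $N>2N_0+L_0$, there is a deterministic controller with $p(n)=0$ for all $n\ge N$ and*

$$\limsup_{n\to\infty}e_P(n)\le C_0q^{-4N_0/3}\,q^{2N/3}\qquad\text{for all }P\in\mathcal P.$$

**Proof.** Put $L=N-2N_0$. Alternate sweeps with single holds of $L$ samples that serve unit $L$. Let $\theta_n$ be the projection of $\vartheta_L$ onto the ball of radius $2\epsilon_{L_0}$ about $\vartheta_{L_0}$.

From any state, a whole sweep is performed within $N$ samples. From then on, Lemma 9 bounds the error by $3\epsilon_{L_0}\le r$. After $C_1L$ further holds for unit $L$, the projection is inactive and the error is at most $\epsilon_L$. □

For large recovery times $\tau=NT$, the optimal worst-case ultimate error is thus $e^{-2\lambda\tau/3}$, up to factors independent of $\tau$.

**Remark 12.** Theorem 8 is a consequence of the plant dynamics. On a static map, one sample gives an accurate value for any unit. Serve unit $L_0+k$ whenever a positive integer clock is an odd multiple of $2^k$. Every unit is then served with bounded gaps, and Lemmas 9 and 10 give deterministic, uniform, exact convergence.

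### 4.3. Smooth and analytic plants

The perturbations used so far are Lipschitz but not differentiable. Smooth ones suffice if the controller must tolerate arbitrarily small measurement errors.

**Definition 13.** A deterministic controller is *robustly exact* on $P$ if, for every $\epsilon>0$, there are $N$ and $\delta>0$ such that $\|\theta_n-\theta^*\|\le\epsilon$ for all $n\ge N$, all $(z_0,x_0)$ and all errors with $\sup_k|w_k|\le\delta$.

A plant is *smooth* if it is a finite-dimensional differential equation with $C^\infty$ right-hand side and output.

Fix $K'>0$. Let $\mathcal H$ be the set of series $H(v_1,v_2,\dots)=\sum_{j\ge1}H_j(v_1,\dots,v_j)$ in which $H_j$ is holomorphic on $\{v\in\mathbb C^m:\|v\|<3\}^j$ and $|H_j|\le K'q^j$. A plant is *$K'$-analytic* if some $H\in\mathcal H$ satisfies

$$\Big|h(x_n)-\sum_{j\le n}H_j(u_{n-1},\dots,u_{n-j})\Big|\le K'q^n$$

for all $n\ge1$, all $x_0\in X$ and all inputs. In that case $Q(u)=H(u,u,\dots)$.

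For example, a linear system with decay rate $\lambda$, bounded $X$ and polynomial output is $K'$-analytic for large $K'$.

**Theorem 14.** (i) *No deterministic controller is robustly exact on all smooth plants in $\mathcal P$.*

(ii) *For each $K'$, some deterministic controller is robustly exact on all $K'$-analytic plants in $\mathcal P$.*

**Proof.** (i) Suppose such a controller exists, and run it on a smooth $P\in\mathcal P$ with $w=0$. In (1), replace the forcing term of $\eta$ by $\frac{\lambda}{16}\|u-\xi\|^2$, and start from $(0,1)$. Inequality (2) and the decay bounds in the proof of Lemma 4 remain valid. In place of (3),

$$\int_{(n-N)T}^{nT}\|\dot\xi\|^2dt\le(16\omega^2/\lambda)\,q^{-N}\eta_n.$$

Suppose $\eta_{n_i}\to0$ and $\xi_{n_i}\to v$. Then $\max_{0\le k\le N}\|\xi_{n_i-k}-v\|\to0$ for each $N$. The plant with output $h(x)+D_v(\xi)$ is smooth and belongs to $\mathcal P$. With the errors $w_k=-D_v(\xi_k)$, it reproduces the measurements of $P$ between times $n_i-N$ and $n_i$. Choose $N$ and $\delta$ to serve both plants with $\epsilon=r$. For large $i$ the errors are below $\delta$, so $\theta_{n_i}$ is within $r$ of both minimisers, which is impossible.

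Hence $\eta_*:=\inf_n\eta_n>0$. Take a $C^\infty$ function $\chi$ with $\chi(0)=1$ that vanishes on $[\eta_*,\infty)$. For small $\epsilon>0$, the smooth plant with output $h(x)+\epsilon\chi(\eta)b_1^\top\xi$ belongs to $\mathcal P$. Its steady-state map $Q(u)+\epsilon b_1^\top u$ has a different minimiser, yet it produces the same run as $P$. This is a contradiction.

(ii) Choose frequencies $\alpha=(\alpha_k)_{k\ge1}$ in $[0,2\pi]$ and directions $d_k\in\{b_1,\dots,b_m\}$. Require that $\pi,\alpha_1,\alpha_2,\dots$ be rationally independent, and that $\{\alpha_k:d_k=b\}$ be dense for each coordinate vector $b$. For $\phi$ in the compact torus $(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$, put

$$v_i(\phi):=\sum_{k\ge1}2^{-k}\cos(\phi_k-i\alpha_k)\,d_k,\qquad \mathbf v(\phi):=(v_1(\phi),v_2(\phi),\dots).$$

The controller applies $u_n=v_0(\phi+n\alpha)$, storing the current phase and all measurements. For every initial phase,

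$$|y_n-H(\mathbf v(\phi+n\alpha))|\le|w_n|+K'q^n/(1-q).\tag{4}$$

*Step 1: the dither determines $H$.* Let $G$ be a difference of two elements of $\mathcal H$ with $G\circ\mathbf v\equiv0$. Write $\partial_{i,b}G$ for its derivative with respect to $v_i$ in the direction $b$. By Cauchy's estimates, on any smaller complex ball this is a series of the same type, with another constant, and is $O(q^i)$. Differentiating in $\phi_k$ gives

$$\sum_{i\ge1}\partial_{i,d_k}G(\mathbf v(\phi))\sin(\phi_k-i\alpha_k)=0.$$

Fix $\phi$, $b$ and $t\in[0,2\pi]$. Apply this identity with $\phi_k$ replaced by zero, which moves each $v_i$ by at most $2^{1-k}$. Let $k\to\infty$ with $d_k=b$ and $\alpha_k\to t$. Dominated convergence gives

$$\sum_{i\ge1}\partial_{i,b}G(\mathbf v(\phi))\sin(it)=0.$$

Since $t$ is arbitrary, every first derivative of $G$ vanishes on the range of $\mathbf v$. By induction, so do all higher derivatives. By the identity theorem, $G$ vanishes at every sequence in $\Omega^{\mathbb N}$ that differs from $\mathbf v(0)$ in finitely many places. The series converges uniformly, so $G=0$ on $\Omega^{\mathbb N}$.

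*Step 2: finite windows suffice.* For each $\epsilon>0$ there is an integer $\ell$ such that, for all $\phi$ and all $H,\tilde H\in\mathcal H$,

$$\max_{0\le i<\ell}|(H-\tilde H)(\mathbf v(\phi-i\alpha))|\le3/\ell\quad\Longrightarrow\quad\sup_{\Omega^{\mathbb N}}|H-\tilde H|\le\epsilon.$$

Indeed, $\mathcal H$ is compact in the uniform norm on $\Omega^{\mathbb N}$, by Montel's theorem and a diagonal argument. Counterexamples for all $\ell$ would have a limit $G$ that is nonzero on $\Omega^{\mathbb N}$ but vanishes at $\mathbf v(\phi-i\alpha)$ for some $\phi$ and all $i\ge0$. These phases are dense by Kronecker's theorem, contradicting Step 1.

*Step 3: the estimate.* For each $L\ge L_0$, take $\ell$ corresponding to $\epsilon=\underline M\epsilon_L^2/2$. Among the series of $K'$-analytic plants in $\mathcal P$, fix a finite $1/\ell$-net. Let $\tilde H$ be the element that best fits the last $\ell$ stored measurements in the maximum norm. Let $\vartheta_L$ minimise its steady-state map $\tilde Q$.

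Once the right-hand side of (4) is at most $1/\ell$ throughout the window, the best fit has error at most $2/\ell$. Step 2 then gives $|Q-\tilde Q|\le\epsilon$. Strong convexity of both maps gives $\underline M\|\vartheta_L-\theta^*\|^2\le2\epsilon$, that is, $\|\vartheta_L-\theta^*\|\le\epsilon_L$. This holds for any finite set of levels when $n$ is large and $\delta$ is small. By Lemma 10, the combined estimate is robustly exact. □

## 5. Randomised controllers and measurement noise

### 5.1. A polynomial lower bound

**Theorem 15.** *Suppose a uniformly exact controller satisfies $p(N)\le\frac12e^{-aNT}$ for some $N\ge1$ and $a>0$. Then, for every $P\in\mathcal P$ and every $n\ge1$,*

$$e_P(n)\ge\frac{\kappa}{4M}\,q^{4N/3}\,(4n)^{-2\lambda/(3a)},$$

*where $\kappa>0$ is the constant of Lemma 4 for $P$.*

**Proof.** Fix $n$, and set

$$j:=\Big\lceil\frac{\log(4n)}{aNT}\Big\rceil,\qquad c^3:=q^{(j+1)N},\qquad\epsilon:=\frac{\kappa c^2}{2M}.$$

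Run the controller on $P[B_c]$, and let $(\xi,\eta)$ be the filter inside that plant. We first show that the ripple is rarely visible:

$$\Pr(\eta_k\le\gamma c^3)\le\frac1{4n}\qquad\text{for all }k\ge jN.\tag{5}$$

If $\eta_k\le\gamma c^3$, then (3) implies each of the $j$ events

$$A_i:=\{2M\|\xi_{i+l}-\xi_i\|\le\sigma q^N\text{ for }l=1,\dots,N\},\qquad i=k-jN,\ k-(j-1)N,\ \dots,\ k-N.$$

The event $A_i$ is determined by time $i+N$. Conditionally on the run up to time $i$, Lemma 7 with $v=\xi_i$ bounds its probability by $2p(N)\le e^{-aNT}$. All $j$ events therefore occur with probability at most $e^{-ajNT}\le1/(4n)$. This proves (5).

By exactness on $P[B_c]$, there is a $k_0\ge jN$ with

$$\Pr(\|\theta_{k_0+n}-\theta_c^*\|>\epsilon)\le1/4.$$

Form a second run by replacing $P[B_c]$ with $P$ at time $k_0$. Keep the controller state, the state of the component $P$, and the seeds. By (5), with probability at least $3/4$ the first run has $\eta_k>\gamma c^3$ for all $k_0<k\le k_0+n$. On this event the two runs have the same estimates, by Lemma 4(ii).

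With probability at least $1/2$, the second run thus ends within $\epsilon$ of $\theta_c^*$, and hence at least $\epsilon$ from $\theta^*$. Conditioning on the state at time $k_0$ gives $e_P(n)\ge\epsilon/2$. Finally, $(j-1)NT<\log(4n)/a$ gives $c^2\ge q^{4N/3}(4n)^{-2\lambda/(3a)}$. □

### 5.2. Memoryless waiting times

Fix $a>0$ and put $s:=e^{-aT}$. The controller contains all units $L\ge L_0$ and reports their combined estimate. It alternates sweeps with *trials*, each of which proceeds as follows.

1. Draw the level $L=L_0+k$ with probability $1/(k(k+1))$, $k\ge1$, and apply the input requested by unit $L$.
2. If $L$ samples have elapsed, deliver the latest measurement to that unit and end the trial.
3. After each earlier sample, toss a fresh coin. Keep holding with probability $s$, and otherwise end the trial without a delivery.

The state contains the level and the elapsed time, but not the future coin tosses. Only finitely many units are updated in any finite time.

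**Theorem 16.** *Let $\nu:=2\lambda/(3a)$. This controller satisfies $p(n)\le e^{-a(n-2N_0)T}$. There is a constant $C$ such that, for all $P\in\mathcal P$, all $(z_0,x_0)$, all errors with $|w_k|\le\bar w$ and all $n\ge2$,*

$$\mathbb E\|\theta_n-\theta^*\|\le C\Big(\frac{\log^3n}{n}\Big)^{\nu}+C\bar w^{2/3}.\tag{6}$$

*The controller does not use $\bar w$. If $w=0$, then also $\theta_n\to\theta^*$ with probability one.*

**Proof.** From any state, the remaining length $\ell$ of the current or next trial satisfies $\Pr(\ell>k)\le s^k$. A whole sweep is performed by time $2N_0+\ell$. When $w=0$, the error is at most $r$ from then on, by Lemmas 9 and 10. This gives the bound on $p(n)$.

The trials whose levels are drawn after time zero have i.i.d. levels, lengths and outcomes, determined by the seeds alone. The $j$th of them ends by time $\ell_0+\sum_{i=1}^j(N_0+\ell_i)$. Here $\ell_i$ are their lengths, and $\ell_0$ is the remainder of any trial in progress at time zero. The summands are independent and have a uniformly bounded exponential moment. By Markov's inequality, there are $\delta\in(0,1)$ and $C'$ such that the first $j:=\lfloor\delta n\rfloor$ trials end by time $n$, except with probability at most $C'e^{-\delta n}$.

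Put $C_3:=\max\{2C_1,\ 8(1+\lambda T)\}$, and suppose $L\ge L_0$ satisfies

$$js^L\ge C_3L^3,\qquad\bar w\le Kq^L.\tag{7}$$

Every value delivered to a unit $k\le L$ from a hold begun after time zero is accurate. For $L_0<k\le L$, each trial delivers a value to unit $k$ with probability at least $s^L/L^2$. The number of such deliveries in $j$ trials is binomial, with mean at least $C_3L$. By Chernoff's bound, it is below $C_1L$ with probability at most $e^{-C_3L/8}\le e^{-L}q^L$. Since $j\ge2$, these trials also enclose a whole sweep. A union bound over the levels, with Lemmas 9 and 10, gives

$$\mathbb E\|\theta_n-\theta^*\|\le C_2q^{2L/3}+2q^L+2C'e^{-\delta n}.$$

Take the largest $L$ satisfying (7). The first condition gives $L=O(\log n)$. By maximality, either $s^{L+1}<C_3(L+1)^3/j$ or $q^{L+1}<\bar w/K$. Since $q^{2L/3}=(s^L)^\nu$, either case yields (6). If no $L\ge L_0$ satisfies (7), then $n$ is bounded or $\bar w>Kq^{L_0}$. In that case (6) holds for large $C$, because the error never exceeds 2.

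Finally, every unit almost surely receives infinitely many values. When $w=0$, Lemmas 9 and 10 then give $\theta_n\to\theta^*$. □

**Corollary 17.** *Let $a>0$. Every uniformly exact controller with $p(n)\le e^{-anT+o(n)}$ satisfies*

$$e_P(n)\ge n^{-2\lambda/(3a)-o(1)}\qquad\text{for every }P\in\mathcal P,$$

*and the controller of Theorem 16 attains this exponent. Moreover, if any controller has $\sup_Pe_P(n)\to0$, then there is no plant in $\mathcal P$ on which $e_P(n)$ decays faster than every power of $n$.*

**Proof.** For each $a'\in(0,a)$, Theorem 15 applies with $a'$ and a large $N$. Let $a'\to a$. For the last statement, Markov's inequality gives $p(N)<1/2$ for some $N$, so Theorem 15 applies with some positive rate. □

**Remark 18.** It is the estimate that converges in Theorem 16, while the input keeps probing. This is unavoidable whenever $p(N)<1/2$ for some $N$. If $u_n\to\theta^*$ in probability, then the event of Lemma 7 with $v=\theta^*$, restarted at late times, would have probability tending to one.

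### 5.3. Measurement noise

Let the $w_n$ now be i.i.d. Gaussian with mean zero and variance $V>0$, independent of the seeds. The controller starts from a designated state. It has *recovery time* $N(n)\ge1$ if the following holds for every state it can reach at time $n$, every $P\in\mathcal P$ and every admissible plant state: the error $N(n)$ samples later is at most $r$ with probability at least $1/2$.

**Theorem 19.** (i) *If $N(n)\le V\log n/(32M^2)$ for all large $n$, then on every $P\in\mathcal P$ the error exceeds $r$ infinitely often, with probability one.*

(ii) *Some deterministic controller, which uses $V$, has $N(n)=O(\log n)$ and satisfies $\theta_n\to\theta^*$ with probability one on every $P\in\mathcal P$.*

**Proof.** (i) Condition on the run on $P$ up to time $n$. Compare its continuation with the continuation on $P[D_0]$ from $(x_n,0,1)$. Under equal inputs, the two outputs differ by at most $4M$. The likelihood ratio $\Lambda$ of the next $N(n)$ measurements therefore satisfies, for large $n$,

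$$\mathbb E_P\Lambda^2\le\exp(16M^2N(n)/V)\le\sqrt n.$$

The event $\{\|\theta_{n+N(n)}-\theta'\|\le r\}$ has probability at least $1/2$ under $P[D_0]$. By the Cauchy–Schwarz inequality, its conditional probability under $P$ is at least $1/(4\sqrt n)$. Along $n_{i+1}=n_i+N(n_i)$, these bounds have infinite sum. Lévy's conditional Borel–Cantelli lemma shows that the events occur infinitely often, almost surely. On each of them, the distance to $\theta^*$ exceeds $r$.

(ii) Put $R(n):=\lceil C_4\log(n+2)\rceil$. A hold starting at time $n$ lasts $2R(n)$ samples and returns the mean of its last $R(n)$ measurements. Unit $L$ receives, as one value, the mean of $\lceil q^{-2L}\rceil$ returns at its current request. A sweep now consists of the holds needed to deliver $C_1L_0$ values to unit $L_0$. Alternate sweeps with single holds for the other units, in a fixed order that visits each infinitely often. Report the combined estimate.

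Consider a value for unit $L$ whose first hold starts at a time $n$ with $R(n)\ge L$. Its transient error is at most $Kq^L$, and its noise has variance at most $Vq^{2L}/R(n)$. It is thus inaccurate with probability at most $2\exp(-K^2R(n)/(2V))$. Choose $C_4$ so that $R(0)\ge L_0$ and this probability is at most $(n+2)^{-2}/(C_1L_0)$.

By the Borel–Cantelli lemma, almost surely each unit eventually receives only accurate values. Lemmas 9 and 10 give convergence. The first whole sweep after time $n$ ends within a bounded number of holds, hence within $O(\log n)$ samples. With probability at least $3/4$ all its values are accurate, and the error at its end is then at most $r$. □

## 6. An example

The holds in Theorem 19(ii) grow in length. Khong et al. (2015, Thm. 12) state that finite-difference stochastic approximation converges exactly with a fixed, sufficiently long hold. The following example shows that this needs a further hypothesis. Take $u\in\mathbb R$, zero noise, and

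$$\dot x_1=u-x_1,\qquad\dot x_2=2(u-x_2),\qquad y=\sqrt{1+x_1^2}+x_1-x_2.$$

Then $Q(u)=\sqrt{1+u^2}$ and $\theta^*=0$. Iteration $j\ge1$ applies $\theta_j+c_j$ and then $\theta_j-c_j$, each for time $T$. It forms the difference quotient $g_j$ and sets $\theta_{j+1}=\theta_j-a_jg_j$. Let $a_j=1/j$ and $c_j=j^{-1/4}$.

For $i=1,2$, put $\rho_i=e^{-iT}$, and let $\delta_{i,j}=(x_i-\theta_j)/c_j$ at the start of iteration $j$. Then

$$\delta_{i,j+1}=\frac{c_j}{c_{j+1}}\Big(\rho_i^2\delta_{i,j}-(1-\rho_i)^2+\frac{a_j}{c_j}g_j\Big).$$

The output map is globally Lipschitz, so $|g_j|\le C(1+|\delta_{1,j}|+|\delta_{2,j}|)$. Since $a_j/c_j\to0$ and $c_j/c_{j+1}\to1$, the $\delta_{i,j}$ are bounded and tend to $-\tanh(iT/2)$. The two sampled values of $x_i$ are therefore $\theta_j\pm c_j\tanh(iT/2)+o(c_j)$. Consequently,

$$g_j=\tanh(T/2)\Big(Q'(\theta_j)-\frac1{\cosh T}\Big)+o(1).$$

Now $Q'$ is bounded and strictly increasing, $a_j\to0$ and $\sum a_j=\infty$. Hence $\theta_j$ tends to the zero of the bracket:

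$$\theta_j\to\frac{1}{\sinh T}\ne\theta^*\qquad\text{for every }T>0.$$

The iterates are bounded, and Assumptions 2 and 9 of that paper hold. The transient term in each update does tend to zero, as its proof observes. However, the term has the same order $a_j$ as the gradient step, so it shifts the limit.

## 7. Conclusions

On exponentially settling plants with strongly convex $C^3$ steady-state maps, deterministic sampled-data extremum seeking cannot be both exact and uniformly convergent. Without noise, random waiting times achieve both. The optimal product of the exponential recovery rate and the polynomial convergence exponent is two thirds of the settling rate. Under Gaussian noise, almost sure convergence costs a logarithmically growing recovery time.

The optimal randomised controller uses unbounded memory, and the best exponent for a fixed number of gradient units is not determined here. Non-exponential settling laws, and convergence rates for the analytic class, also remain open.
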